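# THE WORST-CASE COMPLEXITY OF THE UNIFIED PROXIMAL GRADIENT METHOD WITH EXTRAPOLATION IS Θ(ε⁻⁶) WITHOUT RESTART

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified proximal gradient method with extrapolation (UPG-E) of Zhang and Zhang runs as an accelerated method until a line search detects nonconvexity, and then damps its extrapolation. On each fixed problem that is bounded below, the smallest squared gradient mapping in $T$ iterations is $O(1/T)$. We show that, without restart, this rate is not uniform. Over problems with a given smoothness constant and initial gap $\Delta$, the worst-case rate is $\Theta(T^{-1/3})$. Thus UPG-E needs $\Theta(\varepsilon^{-6})$ iterations where the plain proximal gradient method needs $O(\varepsilon^{-2})$. The lower bound holds for $C^\infty$ functions of one variable and for all values of the line search parameters. More generally, with Lipschitz estimate $L$, restart period $\bar t$ and feasible sets of diameter at most $D$, the dimension-free complexity is $\Theta(N\min\{N^2,\bar t^{\,2},LD^2/\Delta\})$. Here $N=L\Delta/\varepsilon^2$ is large, $LD^2\ge\Delta$, and the constants depend only on the ratio of the true Lipschitz constant to $L$. Rescaling one vector restores the optimal order $O(N)$ and leaves the method unchanged when the smooth term is convex.

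*2020 Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 65Y20.

*Key words and phrases.* Nonconvex composite optimization, extrapolation, line search, worst-case complexity, lower bound.

## 1. Introduction.

We study the problem

$$\min_{x\in\mathcal X}F(x):=f(x)+p(x),\tag{1}$$

in which $\mathcal X\subset\mathbb R^n$ is closed and convex, $p$ is proper, closed and convex, and $f$ has an $\mathcal L$-Lipschitz gradient but need not be convex. Let $\overline F=\inf_{\mathcal X}F$, let $\Delta$ bound the initial gap $F(x_1)-\overline F$, and let $L>\mathcal L$. The proximal gradient method with step size $1/L$ drives the norm of the gradient mapping below $\varepsilon$ in $O(N)$ iterations, where

$$N:=L\Delta/\varepsilon^2 .$$

For fixed $\mathcal L/L$, no first-order method has a better dimension-free order [3].

For convex $f$, extrapolation reduces the function gap at the rate $O(1/T^2)$ [1, 11]. For nonconvex $f$, Wen, Chen and Pong [12] obtain convergence by keeping the extrapolation factor below a threshold that depends on the nonconvexity modulus. Unified methods treat both cases without being told which one holds. The method of Ghadimi and Lan [5] does so for composite problems under a boundedness assumption, with a nonconvex bound of order $L^2D^2/\varepsilon^2$ on a domain of diameter $D$. The methods in [6, 9] remove that assumption by comparing each accelerated step with a descent step. Methods that adapt to the lower curvature of $f$ include [8, 10].

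Zhang and Zhang [13] proposed UPG-E, which needs neither boundedness nor a comparison step. It estimates the nonconvexity modulus by a two-point test, and uses the estimate to put a floor under its coupling weight. Without restart it has the optimal rate for convex $f$. For nonconvex $f$, Theorem 3.7 of [13] bounds the gradient mapping $g_t$ by

$$\min_{k_0\le t<T}\|g_t\|^2\le \frac{8L^2(E_{k_0}-\overline F)}{(L-\mathcal L)(T-k_0)}.\tag{2}$$

Here $k_0$ is an iteration after which the estimate no longer changes, and $E_{k_0}$ is the value of a potential at that iteration. Neither quantity is bounded in [13]. It is natural to expect that (2) can be improved to $O(L\Delta/T)$.

We show that it cannot, and we determine the best possible bound. Let $T_\varepsilon$ be the worst-case number of iterations before $\|g_t\|<\varepsilon$, and let $\bar t\le\infty$ be the restart period. Theorem 4.4 states that, for large $N$ and $\Delta\le LD^2\le\infty$,

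$$T_\varepsilon=\Theta\Big(N\cdot\min\Big\{N^2,\ \bar t^{\,2},\ \frac{LD^2}{\Delta}\Big\}\Big).\tag{3}$$

The constants depend only on $\mathcal L/L$. Hence no choice of the line search parameters improves the order, even if it depends on $\varepsilon$. The three terms have the following consequences.

- Without restart or boundedness, the complexity is $\Theta(\varepsilon^{-6})$. This already holds in one dimension, and bounds on finitely many higher derivatives do not help.
- A restart period $\bar t\le N$ gains at most a factor of order $\bar t$ over the $1/T$ rate on convex problems. It loses a factor of order $\bar t^{\,2}$ on unconstrained nonconvex problems.
- Without restart and for $\Delta\le LD^2\le N^2\Delta$, the complexity is $\Theta(L^2D^2/\varepsilon^2)$. So the diameter dependence in the bound of [5] is present in UPG-E too. Our examples for finite $D$ have growing dimension.

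These statements do not contradict (2), because the hard function depends on $\varepsilon$.

The cause is late detection. The test can be passed for order $N$ iterations, after which the two sequences of the method can be order $N\sqrt{\Delta/L}$ apart. Raising the coupling weight then pulls the iterate across this distance and can lift the objective by order $N^2\Delta$. Descending again at $\varepsilon^2/L$ per iteration takes order $N^3$ iterations. Shortening the distance whenever the weight rises removes the loss (Theorem 3.3).

Our upper bound starts from the one-step inequality of [13]. The lower bound uses two known techniques. One is to prescribe a one-dimensional trajectory and interpolate it, as Cartis, Gould and Toint [4] did for steepest descent and Newton's method. The other, needed only for finite $D$, is a chain function that reveals one coordinate per iteration [3, 11]. Convexity tests also appear in the accelerated methods of [2, 7], which discard their momentum when a test fails. Our rescaling is a milder safeguard of that kind. We know of no earlier lower bound for UPG-E beyond the general $\Omega(N)$.

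Section 2 recalls the method. Section 3 proves the upper bound and analyzes the rescaled method. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Algorithm description.

We work with the following class of problems.

**Assumption 2.1.** The gradient of $f$ is $\mathcal L$-Lipschitz on $\mathcal X$ with $\mathcal L>0$, $F(x_1)-\overline F\le\Delta<\infty$, and $\mathcal X$ has diameter at most $D\in(0,\infty]$.

For $\mu\in[0,L]$ and a parameter $\lambda\in[0,1]$, put

$$\underline\tau(\mu)=\frac12\Big(1-\sqrt{\frac{L-\mu}{L+\mu}}\Big),\qquad \tau(\mu)=\lambda\underline\tau(\mu)+(1-\lambda)\frac{\mu}{L+\mu}.$$

> **Alg. 1 (UPG-E [13]).** Choose $x_1\in\mathcal X$, $\rho>1$, $\lambda\in[0,1]$, $L>\mathcal L$ and $\bar t\in\{3,4,\dots\}\cup\{\infty\}$. Put $\breve x_1=x_1$, $\mu_0=0$ and $t_0=0$. For $t=1,2,\dots$:
>
> 1. Put $\overline\beta_t=2/(t+1-t_0)$ and $w_t=\breve x_t-x_t$.
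> 2. For $j=0,1,\dots$, form $\mu_t=\min\{\mu_{t-1}+\rho^j-1,L\}$, $\beta_t=\max\{\overline\beta_t,\tau(\mu_t)\}$ and $\widehat x_t=x_t+\beta_tw_t$. Accept the first trial that satisfies
> $$f(x_t)-f(\widehat x_t)-\langle\nabla f(\widehat x_t),x_t-\widehat x_t\rangle\ge-\tfrac{\mu_t}2\|x_t-\widehat x_t\|^2.\tag{4}$$
> 3. With $\eta_t=2L/(2-\beta_t)$, compute
> $$x_{t+1}=\arg\min_{x\in\mathcal X}\{\langle\nabla f(\widehat x_t),x\rangle+p(x)+\tfrac{\eta_t}2\|x-\widehat x_t\|^2\},$$
> $$\breve x_{t+1}=\arg\min_{x\in\mathcal X}\{\langle\nabla f(\widehat x_t),x\rangle+p(x)+\tfrac{\beta_t\eta_t}2\|x-\breve x_t\|^2\}.$$
> 4. If $\bar t$ divides $t$, restart: put $t_0=t$ and $\breve x_{t+1}=x_{t+1}$.

We add three remarks.

First, the listing in [13] leaves $\breve x_{t+1}$ unassigned at a restart. We follow its text, according to which the extrapolation restarts at $x_{t+1}$. This convention plays no role when $\bar t=\infty$.

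Second, $\tau$ is nondecreasing and $\tau(0)=0$. Applying $u/2\le1-\sqrt{1-u}\le u$ with $u=2\mu/(L+\mu)$ gives

$$\frac{\mu}{4L}\le\underline\tau(\mu)\le\tau(\mu)\le\frac12 .\tag{5}$$

Since $\mu_t$ is nondecreasing, so is the floor $\tau(\mu_t)$. Every rejected trial point lies on the segment from $x_t$ to the accepted $\widehat x_t$. Our proofs never use the spacing of the trial values.

Third, as in [13], stationarity is measured by $g_t=\eta_t(\widehat x_t-x_{t+1})$. We define $T_\varepsilon$ as the supremum of all $T$ such that $\|g_1\|,\dots,\|g_T\|\ge\varepsilon$ on some problem, of any dimension, that satisfies Assumption 2.1.

## 3. Global complexity bound.

For $\beta\in(0,1]$, define

$$\sigma(\beta)=(1-\beta)^2+\beta^2,\qquad \omega(\beta)=\frac{2L}{2-\beta}\cdot\frac{\beta^2}{\sigma(\beta)},\qquad c_1=\frac{L-\mathcal L}{8L^2}.$$

The function $\omega$ is increasing, $\omega(\beta)\ge L\beta^2$, and $\omega(1/2)=2L/3$. The following estimate holds at every iteration, including those at which $\mu_t$ changes.

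**Lemma 3.1.** *Under Assumption 2.1, for every $t\ge1$,*

$$F(x_{t+1})+\tfrac12\omega(\beta_t)\|w_{t+1}\|^2+c_1\|g_t\|^2\le F(x_t)+\tfrac12\omega(\beta_t)\|w_t\|^2.\tag{6}$$

*Proof.* Let $z$ solve the second subproblem in step 3, and put $\widetilde x=(1-\beta_t)x_t+\beta_tz$. Lemma 3.4 of [13], with strong convexity modulus $\nu=0$ and $L\le\eta_t\le2L$, gives

$$F(x_{t+1})+\frac{\eta_t}2\big(\|\widetilde x-x_t\|^2+\|\widetilde x-x_{t+1}\|^2\big)+c_1\|g_t\|^2\le F(x_t)+\frac{\eta_t+\mu_t}2\beta_t^2\|w_t\|^2.\tag{7}$$

We have $\beta_t(z-x_{t+1})=(1-\beta_t)(\widetilde x-x_t)+\beta_t(\widetilde x-x_{t+1})$, and $w_{t+1}$ is either $z-x_{t+1}$ or $0$. By the Cauchy–Schwarz inequality, the second term on the left of (7) is at least $\frac12\omega(\beta_t)\|w_{t+1}\|^2$.

For the right side, suppose first that $\beta_t\le1/2$. Since $\beta_t\ge\underline\tau(\mu_t)$,

$$\sigma(\beta_t)\le\sigma(\underline\tau(\mu_t))=\frac{L}{L+\mu_t}.$$

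Hence $(\eta_t+\mu_t)\beta_t^2\le\eta_t(1+\mu_t/L)\beta_t^2\le\omega(\beta_t)$.

If $\beta_t>1/2$, then $t$ is the first or second iteration after the start or a restart. In both cases $w_t=0$, because the two subproblems coincide in the first of these iterations. ∎

**Theorem 3.2.** *Under Assumption 2.1, let $m=\Delta/(c_1\varepsilon^2)=8N/(1-\mathcal L/L)$. Then*

$$T_\varepsilon\le m\max\Big\{1,\frac{\min\{m+1,\bar t\}^2}{6}\Big\}\qquad\text{and}\qquad T_\varepsilon\le m\Big(1+\frac{LD^2}{3\Delta}\Big).$$

*Proof.* Suppose that $\|g_t\|\ge\varepsilon$ for all $t\le T$. Put $M_0=\Delta$ and

$$M_t=F(x_{t+1})-\overline F+\tfrac12\omega(\beta_t)\|w_{t+1}\|^2+c_1\sum_{i\le t}\|g_i\|^2 .$$

Then $M_t\ge c_1t\varepsilon^2$ for $t\le T$. By (6), $M_1\le M_0$ and

$$M_t\le M_{t-1}+\tfrac12\big(\omega(\beta_t)-\omega(\beta_{t-1})\big)\|w_t\|^2\qquad(t\ge2).$$

Call $t$ a *rise* if $\beta_t>\beta_{t-1}$ and $w_t\ne0$. The sequence $M_t$ can increase only at a rise, and there

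$$M_t\le\frac{\omega(\beta_t)}{\omega(\beta_{t-1})}M_{t-1},\qquad M_t\le M_{t-1}+\tfrac12\big(\omega(\beta_t)-\omega(\beta_{t-1})\big)D^2.\tag{8}$$

At a rise no restart has just occurred, so $\overline\beta_t<\overline\beta_{t-1}\le\beta_{t-1}$. Hence $\beta_t=\tau(\mu_t)\le1/2$, and all later weights are at least $\beta_t$. The intervals $[\beta_{t-1},\beta_t]$ of successive rises therefore lie in increasing order in $(0,1/2]$ and have disjoint interiors. The second inequality in (8) now gives $M_T\le\Delta+LD^2/3$, which proves the second bound.

If there is no rise up to time $T$, then $T\le m$. Otherwise let $t_1\le T$ be the first rise. From $M_{t_1-1}\le\Delta$ we get $t_1\le m+1$. Also $\beta_{t_1-1}\ge2/\min\{t_1,\bar t\}$. The first inequality in (8) gives

$$M_T\le\frac{\omega(1/2)}{\omega(\beta_{t_1-1})}\,\Delta\le\frac{\min\{m+1,\bar t\}^2}{6}\,\Delta .$$

This proves the first bound. ∎

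The whole loss comes from the rises, and it can be avoided.

**Theorem 3.3.** *Modify Alg. 1 as follows. In each trial with $t\ge2$ and $\beta_t>\beta_{t-1}$, use*

$$w_t'=\sqrt{\omega(\beta_{t-1})/\omega(\beta_t)}\;w_t$$

*in place of $w_t$. If that trial is accepted, use $x_t+w_t'$ in place of $\breve x_t$ in step 3. Then, under Assumption 2.1, for every $T\ge1$,*

$$\min_{t\le T}\|g_t\|^2\le\frac{8L^2\Delta}{(L-\mathcal L)\,T}.$$

*If $f$ is convex, the iterates are those of Alg. 1.*

*Proof.* The point $x_t+w_t'$ lies in $\mathcal X$ by convexity. The line search terminates because $\mu_t=L$ always satisfies (4). Lemma 3.1 concerns a single iteration, so (6) holds with $w_t'$ on its right side whenever rescaling is used. Since $\omega(\beta_t)\|w_t'\|^2=\omega(\beta_{t-1})\|w_t\|^2$, we get $M_t\le M_{t-1}$ for all $t$. Thus $c_1\sum_{t\le T}\|g_t\|^2\le\Delta$.

If $f$ is convex, then $\mu_t\equiv0$. The weight then increases only just after a restart, when $w_t=0$. ∎

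## 4. Lower bound.

Replace $f(x)$ by $f(\alpha x)/(L\alpha^2)$, where $\alpha^2=\Delta/(22L)$. This rescales the iterates and divides the trial values of $\mu_t$ by $L$. Their spacing is irrelevant, so in the lemmas and proofs of this section we may assume

$$L=1,\qquad \mathcal L<1,\qquad\Delta=22,\qquad\varepsilon^2=22/N .$$

The quantities $N$, $\mathcal L/L$ and $LD^2/\Delta$ are unchanged. All examples have $p=0$ and $x_1=0$.

For $\mathcal X=\mathbb R$ we have $g_t=f'(\widehat x_t)$. Put $u_t=\widehat x_t-x_t=\beta_tw_t$ and $v_{t+1}=x_{t+1}-x_t$. Before any reset in step 4,

$$v_{t+1}=u_t-\frac{g_t}{\eta_t},\qquad \breve x_{t+1}=\breve x_t-\frac{g_t}{\beta_t\eta_t},\qquad w_{t+1}=\frac{1-\beta_t}{\beta_t}v_{t+1}=(1-\beta_t)\Big(w_t-\frac{g_t}{\beta_t\eta_t}\Big).\tag{9}$$

The construction depends on a large integer $s$ with $2s\le\bar t$. We write $a=s^{-1/2}$, and $o(\cdot)$ refers to $s\to\infty$. The letter $C$ denotes absolute constants. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$.

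The first stage separates the two sequences by about $s/2$. It uses a bounded amount of function value and never fails the test.

**Lemma 4.1.** *For all large $s$ there is $f_1\in C^\infty(\mathbb R)$ with $f_1(0)=0$, $f_1\ge-22$ and $\sup|f_1^{(k)}|=o(1)$ for each $k\ge2$, on which Alg. 1 satisfies:*

*(i) $\mu_t=0$, $|g_t|=a$ and $\widehat x_t\le x_{s+1}+a$ for $t\le s$;*

*(ii) $0\le x_t\le\breve x_t\le3s$ for $t\le s+1$;*

*(iii) $w_{s+1}=(\frac12+o(1))s$, and $f_1'=a$ on $[x_{s+1},\infty)$.*

*Proof.* *The trajectory.* We prescribe the numbers $g_t$ and generate points by (9) with $\beta_t=2/(t+1)$. Thus $\eta_t=(t+1)/t$, $u_1=0$, and $u_t=\theta_tv_t$ for $t\ge2$, where $\theta_t=(t-2)/(t+1)$.

Let $V=(\log s)^{-1/2}$ and $q=\lfloor\sqrt s\rfloor$, and take $s$ so large that $V\ge10a$. Call $t$ a *braking step* if $t=s$, or if $t\le s-q$ and $u_t\ge V$. Put $g_t=a$ at braking steps and $g_t=-a$ at all other steps.

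By induction, $0<v_{t+1}\le V+a$ for $t\le s-q$. For $s-q<t<s$ we have $v_{t+1}=\theta_tv_t+a/\eta_t$, with $\theta_t,\eta_t=1+O(1/s)$. Since $qa\to1$ and $V\to0$, both $u_s$ and $v_{s+1}$ equal $1+o(1)$, and $0<v_{t+1}\le2$ for all $t\le s$. As $w_{t+1}=(t-1)v_{t+1}/2$, this gives (ii) and the first part of (iii).

For $2\le t\le s$, let

$$h_t=\widehat x_t-\widehat x_{t-1}=u_t-g_{t-1}/\eta_{t-1}.$$

A braking step $t$ has $u_t\ge V$. Since $u_t\le ta$, it has $t\ge10$, and so $u_{t+1}\ge\frac34(V-a)$ if $t<s$. We obtain three facts.

- If $t-1$ or $t$ is a braking step, then $h_t\ge u_t-a\ge V/2$.
- If $t-1$ is not a braking step, then $h_t>0$ and $x_t\in[\widehat x_{t-1},\widehat x_t]$.
- If $t-1$ is a braking step, then $\widehat x_{t-1}-h_{t-1}/3\le\widehat x_{t-1}-a\le x_t\le\widehat x_{t-1}$. This also holds for $t=s+1$.

In particular the points $\widehat x_t$ increase, and $|x-x_t|\le2h_t$ on $[\widehat x_{t-1},\widehat x_t]$.

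*The function.* Define

$$f_1(x)=-ax+\sum_{t=2}^s(g_t-g_{t-1})(x-x_t)\,\chi\Big(\frac{x-\widehat x_{t-1}}{h_t}\Big),\qquad \ell_t(x)=-ax+\sum_{i=2}^t(g_i-g_{i-1})(x-x_i).$$

The affine function $\ell_t$ has slope $g_t$, and $\ell_{t-1}(x_t)=\ell_t(x_t)$. On $[\widehat x_{t-1},\widehat x_t]$, the value of $f_1$ is a convex combination of those of $\ell_{t-1}$ and $\ell_t$. Also $f_1=\ell_t$ on $[\widehat x_t-h_t/3,\ \widehat x_t+h_{t+1}/3]$, where we set $h_1=h_{s+1}=\infty$. The three facts therefore give

$$f_1'(\widehat x_t)=g_t,\qquad f_1=\ell_t\ \text{ at each of }x_t,\ \widehat x_t,\ x_{t+1}\qquad(t\le s).$$

So (4) holds with $\mu_t=0$, the first trial is always accepted, and Alg. 1 follows the prescribed trajectory. This proves (i) and the rest of (iii).

Every nonzero summand in $f_1$ has $h_t\ge V/2$, and the second derivatives of the summands have disjoint supports. Hence $\sup|f_1^{(k)}|=O(aV^{1-k})=o(1)$ for each $k\ge2$.

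*The gap.* By (9),

$$f_1(x_t)-f_1(x_{t+1})=-g_tv_{t+1}=\frac{\eta_t}2(v_{t+1}^2-u_t^2)+\frac{a^2}{2\eta_t}.$$

For $i\ge2$ we have $\eta_{i-1}-\eta_i\theta_i^2\le\frac1{i-1}+1-\theta_i^2\le8/i$. Summing gives, for $t\le s$,

$$-f_1(x_{t+1})\le v_{t+1}^2+4\sum_{i=2}^t\frac{v_i^2}{i}+\frac{sa^2}2\le4+16V^2\log s+o(1)+\frac12\le21 .$$

Here we used $v_i\le2V$ for $i\le s-q+1$ and $v_i\le2$ for the remaining indices. On $[\widehat x_{t-1},\widehat x_t]$ we have $f_1\ge f_1(x_t)-2ah_t\ge-22$. Finally, $f_1$ is nonnegative to the left of $0$ and increasing to the right of $\widehat x_s$. ∎

The second stage raises the floor to a constant while keeping $w_t$ of order $s$. A fine line search may stop at the first harmless trial point, so a single violation of (4) need not raise the floor much. We therefore place concave pieces at geometrically growing scales. The method must either detect each piece or step over much of it, and in both cases the floor becomes large.

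From now on $\delta$ is a sufficiently small absolute multiple of $\mathcal L$. The meaning of "large $s$" may depend on $\delta$, but on nothing else.

**Lemma 4.2.** *For all large $s$ there is $f_2\in C^\infty(\mathbb R)$ with $f_2(0)=0$, $f_2\ge-22$, $|f_2''|\le C\delta$ and $\sup|f_2^{(k)}|=o(1)$ for each $k\ge3$, on which Alg. 1 satisfies the following for some index $r<2s$:*

*(i) $|g_t|\ge a$ and $\widehat x_t\le x_r+a$ for $t<r$;*

*(ii) $0\le x_t\le\breve x_t\le3s$ for $t\le r$;*

*(iii) $\tau(\mu_{r-1})\ge\delta/16$, $s/16\le w_r\le s$, and $f_2'=a$ on $[x_r,\infty)$.*

*Proof.* Use the coordinate $y=x-x_{s+1}$, with $x_{s+1}$ from Lemma 4.1, and write $y_t,\widehat y_t$ for the shifted iterates. Fix a $C^\infty$ function $\varphi\ge0$ supported in $[1,4]$ with $\varphi'\le-1$ on $[2,3]$. Define $k_*$ and $Y$ by $4^{k_*}\le\delta s<4^{k_*+1}=Y$, and put

$$f_2(x)=f_1(x)+\sum_{k=0}^{k_*}\frac{16^k}{s}\int_0^{y}\varphi(\xi/4^k)\,d\xi .$$

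The stated bounds on $f_2$ and its derivatives follow directly. The added term vanishes for $y\le1$, so the first $s$ iterations are unchanged. For $y\ge0$,

$$a\le f_2'\le a+\frac{C\min\{y,Y\}^2}{s},\qquad\text{and}\qquad f_2'=a\ \text{ if }y\ge Y.\tag{10}$$

On the interval $Z_k=[2\cdot4^k,3\cdot4^k]$, for $k\le k_*$, we have $f_2''\le-4^k/s$.

Call $t$ *regular* if $s<t<2s$, $0\le y_t<Y$ and $s/4\le w_t\le s$. The index $s+1$ is regular.

*Claim.* If $s+1,\dots,t-1$ are regular and $y_t\ge3\cdot4^k$ for some $2\le k\le k_*$, then

$$\tau(\mu_{t-1})\ge4^{k-1}/s.\tag{11}$$

To prove this, note that $y_{i+1}\le\widehat y_i$ for $s<i<t$, because $g_i>0$. So one of the segments $[y_i,\widehat y_i]$ contains the midpoint of $Z_k$. There are two cases.

- If that segment lies in $Z_k$, then (4) forces $\mu_i\ge4^k/s$, and (5) gives $\beta_i\ge4^{k-1}/s$.
- Otherwise its length $\beta_iw_i$ exceeds $4^k/2$. Since $w_i\le s$, again $\beta_i\ge4^{k-1}/s$.

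As $4^{k-1}/s>\overline\beta_i$, we must have $\beta_i=\tau(\mu_i)$. The floor is nondecreasing, so (11) follows.

*Induction.* Suppose that $s+1,\dots,t$ are regular, and let $i$ be any of these indices. If $y_i<48$, use $\overline\beta_i\ge1/s$. Otherwise use (11) with the largest $k$ such that $3\cdot4^k\le y_i$. In both cases

$$s\beta_i\ge\max\{1,y_i/48\},\qquad\text{and hence}\qquad\widehat y_i=y_i+\beta_iw_i\le49s\beta_i .$$

By (10) and $Y\le4\delta s$, for small $\delta$ and large $s$,

$$\frac{g_i}{\beta_i}\le\sqrt s+C\min\{\widehat y_i,Y\}\le\frac s8.\tag{12}$$

Thus $g_i\le u_i/2$, and

$$y_{i+1}\ge y_i+\frac{u_i}2\ge y_i+\frac18\max\Big\{1,\frac{y_i}{48}\Big\},\qquad \widehat y_i\le2y_{i+1}.$$

The $y_i$ therefore grow geometrically. Since $y_t<Y$, we get $t-s=O(\log s)$ and $\sum_{i=s+1}^t\min\{\widehat y_i,Y\}\le CY$. Summing (12) yields

$$\sum_{i=s+1}^t g_i/\beta_i\le o(s)+C\delta s.$$

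If $y_{t+1}<Y$, then (9) gives

$$s\ge w_t\ge w_{t+1}\ge w_{s+1}-\sum_{i=s+1}^t\frac{g_i}{\beta_i}-Y\ge\frac s4,$$

so $t+1$ is regular.

*The exit.* The induction stops after $O(\log s)$ steps, at the first $r$ with $y_r\ge Y$. The claim with $k=k_*$ gives $\tau(\mu_{r-1})\ge Y/(16s)\ge\delta/16$. From (9), (12) and $\beta_{r-1}\le1/2$ we get $s\ge w_r\ge\frac12(s/4-s/8)=s/16$. This proves (iii).

During this stage $x_t$ increases, $\breve x_t$ decreases and $w_t>0$, which proves (ii). Finally, let $s<t<r$. Then $g_t\ge a$. Either $\widehat y_t\le Y\le y_r$, or $g_t=a$ and $\widehat y_t\le y_{t+1}+a\le y_r+a$. This proves (i). ∎

Put $J=\delta s/256$. By Lemma 4.2(iii), every trial point of iteration $r$ lies at least $J$ beyond $x_r$. The third stage uses this unexamined interval to lift the function by order $J^2$.

**Lemma 4.3.** *There is $c>0$, depending only on $\mathcal L$, with the following property. For all large $s$ and all $\varepsilon\le s^{-1/2}$, Alg. 1 has $\|g_t\|\ge\varepsilon$ for all $t\le cs^2/\varepsilon^2$ on each of two problems with $\mathcal L$-Lipschitz gradient and initial gap at most $22$:*

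*(a) one with $\mathcal X=\mathbb R$, $f\in C^\infty$, and $\sup|f^{(k)}|=o(1)$ for each $k\ge3$;*

*(b) one in which $\mathcal X$ is a box of diameter at most $4s$.*

*Proof.* Let $H=\delta J^2$. For a function $Q\ge0$ specified below, put

$$f=f_2(x)+\chi\Big(\frac{x-x_r}J\Big)\big(Q-a(x-x_r)\big).\tag{13}$$

For $x\le x_r+J/3$ we have $f=f_2$. Since $J/3>a$, the first $r-1$ iterations are unchanged, including their rejected trials. For $x\ge x_r$ we have $f\ge f_2(x_r)\ge-22$. For $x\ge x_r+2J/3$ we have $f=f_2(x_r)+Q$. Whichever trials are accepted from now on,

$$x_r+J\le\widehat x_r\le\breve x_r\le x_r+s,\qquad\beta_t\ge\delta/16\quad(t\ge r).$$

*(a)* Fix a $C^\infty$ function $\psi\ge0$ that equals $2-\xi$ for $\xi\le1$ and is constant for $\xi\ge2$. Take

$$Q=H\psi\big(\varepsilon(x-x_r)/H\big).$$

The term added to $f_2$ in (13) has second derivative at most $C(H/J^2+a/J+\varepsilon^2/H)\le C\delta$ in absolute value. Its derivatives of each order $k\ge3$ are uniformly $o(1)$. Hence $|f''|\le\mathcal L$.

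We have $f'=-\varepsilon$ on $[x_r+J,\ x_r+H/\varepsilon]$, and $H/\varepsilon\ge2s$ for large $s$. While $\widehat x_t$ lies in this interval, (9) shows that $\widehat x_t\le x_{t+1}\le\widehat x_{t+1}\le\breve x_{t+1}$ and $\breve x_{t+1}\le\breve x_t+16\varepsilon/\delta$. A restart preserves these inequalities. So $|g_t|=\varepsilon$ for at least

$$\frac{H}{2\varepsilon}\cdot\frac{\delta}{16\varepsilon}\ge\frac{cs^2}{\varepsilon^2}$$

further iterations.

*(b)* Let $b=2\varepsilon/\delta$ and $d=\lfloor J^2/b^2\rfloor$. Introduce new variables $z\in[0,b]^d$, starting at $0$, and take

$$Q(z)=\delta\Big(db^2-\sum_{j=1}^dz_{j-1}z_j\Big),\quad z_0:=b,\qquad\mathcal X=[0,3s]\times[0,b]^d.\tag{14}$$

The diameter of $\mathcal X$ is at most $3s+J\le4s$. On the box, $0\le Q\le H$, $\|\nabla Q\|\le2\delta J$ and $\|\nabla^2Q\|\le2\delta$. Hence the Hessian of (13) has norm at most $C\delta\le\mathcal L$ on $\mathcal X$.

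The subproblems in step 3 separate by coordinates. Before iteration $r$, the $z$-components remain zero, and by Lemma 4.2(ii) the constraint does not alter the first coordinate. From iteration $r$ on, the first coordinate of every query stays between $x_r+J$ and $\breve x_r$, because $f=f_2(x_r)+Q(z)$ does not depend on $x$ there.

We have $\partial_jQ=-\delta(z_{j-1}+z_{j+1})$, with $z_{d+1}:=0$. By induction, the query at iteration $r+k$ has $z_j=0$ for all $j>k$. In particular $z_d=0$ if $k<d$. For such a query, let $j\ge1$ be the first index with $z_j\le b/2$. Then $\partial_jQ\le-\delta b/2=-\varepsilon$, and $z_j$ is at least $b/2$ below its upper bound. So the corresponding component of the gradient mapping has absolute value at least $\min\{\varepsilon,b/2\}=\varepsilon$. This gives $d\ge cs^2/\varepsilon^2$ further iterations. ∎

We can now state the main result, in the original units.

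**Theorem 4.4.** *There are constants $c_2,c_3,N_0>0$, depending only on $\mathcal L/L\in(0,1)$, such that the following holds. For all $\rho>1$, $\lambda\in[0,1]$ and $3\le\bar t\le\infty$, whenever $N=L\Delta/\varepsilon^2\ge N_0$ and $\Delta\le LD^2\le\infty$,*

$$c_2\,NS^2\le T_\varepsilon\le c_3\,NS^2,\qquad S:=\min\Big\{N,\ \bar t,\ \sqrt{LD^2/\Delta}\Big\}.$$

*If $D=\infty$, the lower bound holds already for $\mathcal X=\mathbb R$, $p=0$ and $f\in C^\infty$.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, normalize as above and let

$$s=\Big\lfloor\min\Big\{N/22,\ \bar t/2,\ \sqrt{LD^2/\Delta}\Big\}\Big\rfloor .$$

Then $\varepsilon\le s^{-1/2}$, $2s\le\bar t$ and $4s\le D$. Let $s_0$ be the threshold for "large $s$" in Lemma 4.3. If $s\ge s_0$, that lemma gives the bound: use (a) if $D=\infty$, and (b) otherwise.

If $s<s_0$, then $S<22s_0$, so order $N$ iterations are enough. We take $N_0\ge22s_0$ large.

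For finite $D$, minimize the function $Q$ of (14) alone over $[0,b]^d$, now with $d=\lfloor22/b^2\rfloor=\lfloor\delta^2N/4\rfloor$. Its gap and the squared diameter are both at most $22\le D^2$. The argument in (b) gives $d$ iterations.

For $D=\infty$ we must have $\bar t<2s_0$. Take $f(x)=11\psi(\varepsilon x/11)$. Its gap is at most $22$, and $|f''|\le C\varepsilon^2\le\mathcal L$. It has slope $-\varepsilon$ up to $x=11/\varepsilon$, and there $\breve x_t$ advances by at most $\bar t\varepsilon$ per iteration. This gives at least $N/(2\bar t)$ iterations. ∎

**Corollary 4.5.** *Let $\bar t=D=\infty$, and fix $L>\mathcal L>0$ and $\Delta>0$. Uniformly in $\rho$ and $\lambda$, as $\varepsilon\to0$ and $T\to\infty$,*

$$T_\varepsilon=\Theta\Big(\frac{L^3\Delta^3}{\varepsilon^6}\Big),\qquad \sup\ \min_{t\le T}\|g_t\|^2=\Theta\Big(\frac{L\Delta}{T^{1/3}}\Big),$$

*where the supremum is over the problems in Assumption 2.1. Both statements remain true for unconstrained $C^\infty$ functions of one variable, with $p=0$, that also obey prescribed positive bounds on finitely many derivatives of order at least three.*

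*Proof.* Here $S=N$, so the first statement is Theorem 4.4. The second follows by solving for $\varepsilon$. In the example from Lemma 4.3(a), $s=\lfloor N/22\rfloor\to\infty$ while the scaling factor $\alpha$ stays fixed. Hence each derivative of order at least three tends to zero uniformly. ∎

Measuring stationarity at $x_{t+1}$ instead of $\widehat x_t$ does not help in the one-dimensional examples, since $|f'(x_{t+1})|\ge(1-\mathcal L/L)|g_t|$.

**Remark 4.6.** By Theorem 4.4, Alg. 1 has complexity $O(N)$ on unbounded domains exactly when $\bar t$ stays bounded as $N\to\infty$. A bounded period, however, gives up the accelerated convex rate.

To see this, fix $R>0$ and $T$, and put $K=\min\{\bar t,T\}$ and $\zeta=\mathcal LR/(4KT)$. Let $f'$ equal $-\zeta$ on $(-\infty,R/2]$, increase linearly to $0$ on $[R/2,R]$, and vanish afterwards. Then $f$ is convex, has an $\mathcal L$-Lipschitz derivative, and is minimized at $R$. Starting from $0$, the point $\breve x_t\ge x_t$ advances by at most $\zeta K/L$ in each of the first $T$ iterations. Hence $x_{T+1}\le R/4$, and

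$$f(x_{T+1})-\min f\ge\frac{\mathcal LR^2}{16\,T\min\{\bar t,T\}}.$$

So, for fixed $\mathcal L/L$, no choice of $(\rho,\lambda,\bar t)$ has both the $O(LR^2/T^2)$ convex guarantee and the $O(L\Delta/T)$ nonconvex guarantee for all $T$. The rescaled method with $\bar t=\infty$ has both, by Theorem 3.3 above and [13, Theorem 3.3].

## 5. Conclusion.

We have determined the worst-case iteration complexity of UPG-E in terms of the accuracy, the initial gap, the restart period and the diameter, for large $L\Delta/\varepsilon^2$ and $LD^2\ge\Delta$. The constants depend only on $\mathcal L/L$. Without restart or boundedness, the best uniform version of the eventual $O(1/T)$ estimate in [13] is $O(T^{-1/3})$, whatever the line search parameters are.

The loss occurs because a larger coupling weight, which damps the method in the long run, first lengthens the extrapolation. Rescaling the auxiliary point when the weight rises removes the loss. Our worst-case functions are not quadratic, and we leave open the complexity of UPG-E for quadratic $f$, which is the case tested numerically in [13].
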